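\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ds}{\mathbb{D}^{\sharp}}
\newcommand{\rl}{\rightarrow^{\circledast}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Un}[1]{\mathbin{\mathsf{U}_{#1}}}
\newcommand{\IF}{\ \mathit{if}\ }

\title{Relative Completeness of Constructor-Based Reachability Logic with Two Added Computable Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relative Completeness of Constructor-Based Reachability Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Skeirik, Stefanescu and Meseguer proved the soundness of a two-rule reachability logic for topmost rewrite theories and left its completeness open. We enrich each finite many-sorted theory in their class with one sort and two computable predicates, without changing its states or transitions. A reachability formula is then valid if and only if an equivalent \emph{flat} form of it is provable by the same two rules, relative to an oracle for \emph{quantifier-free} validity. One auxiliary lemma suffices, and neither the enrichment nor the flattening can be omitted. We also study \emph{ghost-free} proofs, which instantiate lemmas by matching alone, as the logic's prototype does. If the one-step relation is decidable, they remain complete for unparameterized formulas, even when no decidable inductive invariant exists, and for Hoare formulas of theories with unique final states. Dropping any of these hypotheses admits a counterexample that no computable enrichment repairs.
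\end{abstract}

\section{Introduction}

Constructor-based reachability logic \cite{SSM,SSM20} is a logic for verifying distributed systems specified as rewrite theories. It descends from all-path reachability logic \cite{APRL}, which has eight rules and is complete relative to the first-order theory of a configuration model containing arithmetic. For the sake of automation, Skeirik, Stefanescu and Meseguer \cite{SSM} keep only two rules and only quantifier-free (QF) constraints. Their main theorem is that this system is sound, and they leave completeness for future work.

There are really two questions: (1) Do the two rules prove all valid formulas, once the constraint language has suitable computable predicates? (2) Do they still do so under the restriction imposed by the prototype in \cite{SSM}, that all variables in the precondition of a lemma be bound by \emph{matching} against the current state? The known completeness proof for all-path reachability logic answers neither question, since it puts a quantified description of paths inside the assertions.

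\medskip\noindent{\bf The Logic in a Nutshell}.
A formula $u\mid\varphi\rl Q$ says that every terminating path which starts at an instance of the constructor term $u$ satisfying $\varphi$ visits $Q$ at some point. Variables shared by the two sides are \emph{parameters}. A formula is proved simultaneously with finitely many lemmas. One rule performs a symbolic transition, and the other applies a lemma once a transition has been made. We call a variable of $\varphi$ that does not occur in $u$ a \emph{ghost}. Question (2) asks for proofs whose lemmas have no ghosts.

\medskip\noindent{\bf The Decidability Obstacle}.
Over computable predicates, a lemma without ghosts has a decidable precondition and a decidable postcondition. Some safe systems have no decidable inductive invariant, and decidable assertions are insufficient for Hoare logic unless auxiliary variables are added \cite{ABM}. This suggests a negative answer to (2). However, the postcondition of a reachability formula may be met in the \emph{middle} of a path. Our lemma for unparameterized formulas is met at the \emph{largest} state of the path. That state bounds a finite search for the path, so the postcondition is decidable. Moreover, the lemma can be proved by one transition and one application of itself.

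\medskip\noindent{\bf Our Contributions}.
Sections \ref{sec:prelim} and \ref{sec:logic} present the setting and extract from the soundness argument a bound that we need later. For each finite many-sorted theory $\R$ in the class of \cite{SSM}, Section \ref{sec:pred} constructs an enrichment $\Ds$ of its data algebra by one sort and two computable predicates. Over $\Ds$, every formula $F$ has an equivalent flat form $F^\flat$, whose postcondition is a constraint on a single state variable. The main results are as follows.
\begin{enumerate}
\item $F$ is valid iff $F^\flat$ is provable over $\Ds$, relative to QF validity in $\Ds$. One lemma and derivations of height three suffice. The enrichment depends only on $\R$, and $F$ may itself use the new predicates (Theorem \ref{thm:complete}).
\item Suppose that the one-step relation is decidable. The proof can be chosen ghost-free if $F$ has no parameters. It can also be chosen ghost-free, with two lemmas, if the postcondition describes only final states and each state reaches at most one final state (Theorem \ref{thm:ghostfree}).
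\item These are the only minimal combinations of the four hypotheses in item 2 under which ghost-free proofs are complete, whatever computable enrichment is used (Theorem \ref{thm:limits}).
\end{enumerate}
Items 1 and 2 are proved in Section \ref{sec:complete}. Section \ref{sec:limits} proves item 3 and shows that both enrichment and flattening are necessary. Section \ref{sec:related} discusses related work.

\section{Rewrite Theories and Their Enrichments}\label{sec:prelim}

Throughout, $\R=(\Sigma,E\cup B,R)$ is a finite many-sorted rewrite theory with non-empty sorts that meets the requirements of \cite[Sects.~2, 4 and 5]{SSM}. Thus the axioms $B$ are regular and linear, $E$ is convergent modulo $B$ and sufficiently complete for a constructor subtheory $(\Omega,E_\Omega\cup B_\Omega)$, and the rules $R$ are coherent and topmost at a sort $\mi{State}$.

Write $\DD$ for the initial algebra $T_{\Sigma/E\cup B}$ and $=_\Omega$ for equality modulo $E_\Omega\cup B_\Omega$. A \emph{state} is an element of $\DD$ of sort $\mi{State}$. A \emph{state term} is a constructor term of that sort. Outside Section \ref{sec:equations}, we use only the following consequences of the requirements.
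\begin{description}
\item[(R1)] Every element of $\DD$ is the value of a ground constructor term. Two such terms have the same value iff they are $=_\Omega$-equal. Equality of values of ground $\Sigma$-terms is decidable.
\item[(R2)] There is a finitary unification algorithm for $=_\Omega$, and $=_\Omega$-equal state terms have the same variables.
\item[(R3)] Each rule has the form $l\to r\IF\kappa$, with $l,r$ state terms and $\kappa$ a QF $\Sigma$-formula. There is a transition $s\to s'$ iff, for some rule, a valuation satisfying $\kappa$ gives $l$ the value $s$ and $r$ the value $s'$.
\end{description}
Unifiers map the variables of the given equation to terms in fresh variables and move no other variable. A \emph{path} is a finite sequence $s_0\to\dots\to s_k$, of length $k\ge0$.

\begin{lemma}\label{lem:match}
Given a state term $v$ and a state $s$, the valuations of $\vars(v)$ that give $v$ the value $s$ are finite in number and can be computed.
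\end{lemma}
\begin{proof}
Let $t$ be a ground constructor term with value $s$. By (R2), every unifier of $v=t$ is ground on $\vars(v)$. By (R1), a finite complete set of unifiers therefore lists all these valuations. \qed
\end{proof}

In particular, $\to$ is decidable whenever every rule satisfies $\vars(\kappa)\subseteq\vars(l)\cup\vars(r)$. In general it is only recursively enumerable.

\begin{definition}
An \emph{enrichment} $\EE$ of $\DD$ adds finitely many non-empty sorts, freely generated by finitely many new constructors, and finitely many interpreted predicates. New constructors may have arguments of any sort, but their results are of new sorts. The enrichment is \emph{computable} if its predicates are decidable on ground arguments. A \emph{constraint} is a QF formula in the signature of $\EE$.
\end{definition}

An enrichment changes no term of an old sort. It therefore affects neither states, nor transitions, nor unification of state terms. Validity and satisfiability of constraints always refer to $\EE$. We count $\DD$ as an enrichment of itself.

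\medskip\noindent{\bf A Running Example}.
Fix primitive recursive functions $a,b$ whose ranges are disjoint and \emph{recursively inseparable}: no decidable set contains the range of $a$ and is disjoint from that of $b$ \cite{Rogers}. Specify them by their recursion equations over the constructors $0$ and $\mathsf{s}$. With free state constructors, consider the rules
\[
\mi{start}(k)\to\st{x,0}\IF x=a(k),\qquad
\st{x,k}\to\st{x,\mathsf{s}(k)},
\]
\[
\st{x,k}\to\mi{err}\IF x=b(k).
\]
The one-step relation is decidable, and no state $\mi{start}(k)$ reaches $\mi{err}$. Suppose a set $I$ of states contains every $\mi{start}(k)$, is closed under $\to$, and omits $\mi{err}$. Then $\{x : \st{x,0}\in I\}$ separates the two ranges. So no decidable inductive invariant proves this safety property.

\section{Constructor-Based Reachability Logic}\label{sec:logic}

We recall the logic of \cite{SSM}, over an arbitrary enrichment $\EE$. A \emph{pattern} $u\mid\varphi$ consists of a state term and a constraint. A \emph{formula} is an expression
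\[
F\;=\;u\mid\varphi\rl Q,\qquad Q=\textstyle\bigvee_i v_i\mid\psi_i,
\]
where the disjunction is finite and is written $\bot$ if empty. The variables of $u\mid\varphi$ are \emph{universal}. Those that also occur in $Q$ are the \emph{parameters}, and the remaining variables of $Q$ are \emph{existential}. As in \cite[Sect.~5]{SSM}, every existential variable of $\psi_i$ must occur in $v_i$.

For a valuation $\eta$ of some variables, let $\sem{Q}_\eta$ be the set of values $v_i\eta'$, where $\eta'$ extends $\eta$ and satisfies $\psi_i$. We omit $\eta$ when it is empty. The logic is relative to a disjunction $T=\bigvee_j t_j\mid\chi_j$, with $\vars(\chi_j)\subseteq\vars(t_j)$, such that no state of $\sem{T}$ has a successor. The states of $\sem T$ are \emph{final}, and a path is \emph{terminating} if it ends in one.

\begin{definition}
An \emph{instance} of $F$ is a pair $(u\eta,\sem{Q}_\eta)$, where $\eta$ is a valuation of the universal variables that satisfies $\varphi$. Its second component is its \emph{target}. A pair $(s,Z)$ is \emph{valid} if every terminating path from $s$ meets $Z$. A formula is \emph{valid} if all its instances are. Two formulas are \emph{equivalent} if they have the same instances.
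\end{definition}

This is the relation $\R\models^\forall_T F$ of \cite{SSM}. A formula with a disjunctive precondition stands for one formula per disjunct. Sequents have the form $[\cA,\cC]\vdash_T F$, where $\cA$ and $\cC$ are finite sets of formulas. Rewrite rules, lemmas and $T$ are renamed apart from the goal whenever they are used.

\paragraph{$\textsc{Step}^\forall+\textsc{Subsumption}$ (\textsc{Step} for short).}
Let $\varphi'=\varphi\wedge\bigwedge_{(i,\beta)}\neg\psi_i\beta$, where $(i,\beta)$ ranges over a complete set of matches $u=_\Omega v_i\beta$ that fix all parameters.\footnote{This is our reading of ``parameter-preserving'' in \cite{SSM}. A parameter that occurs in $\varphi$ but not in $u$ must be fixed too, since otherwise $\st{x}\mid y=\mathsf{s}(x)\rl\st{y}\mid\top$ would always be derivable.} The rule is
\[
\frac{[\cA\cup\cC,\emptyset]\vdash_T (r\mid\varphi'\wedge\kappa)\gamma\rl Q\gamma\quad\text{for all }(l\to r\IF\kappa,\ \gamma)}
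{[\cA,\cC]\vdash_T u\mid\varphi\rl Q}.
\]
There is one premise for each rule of $R$ and each $\gamma$ in a complete set of unifiers of $u=l$ such that $(\varphi'\wedge\kappa)\gamma$ is satisfiable. There are two side conditions. First, $(\varphi'\wedge\chi_j)\gamma$ is unsatisfiable for every unifier $\gamma$ of every $u=t_j$. Equivalently, $u$ is not final under any valuation satisfying $\varphi'$. Second, the parameters of each premise are those of $(u\mid\varphi)\gamma\rl Q\gamma$.

\paragraph{\textsc{Axiom}.}
Let $L=(u'\mid\varphi'\rl\bigvee_j v'_j\mid\psi'_j)$ belong to $\cA$. Let $\alpha$ substitute constructor terms for the universal variables of $L$, without introducing existential variables of $L$ or of the goal. If $u=_\Omega u'\alpha$ and $\varphi\Rightarrow\varphi'\alpha$ is valid, the rule is
\[
\frac{[\cA,\emptyset]\vdash_T v'_j\alpha\mid\varphi\wedge\psi'_j\alpha\rl Q\quad\text{for all }j}
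{[\cA,\emptyset]\vdash_T u\mid\varphi\rl Q}.
\]
Each premise must have the same parameters as the conclusion.

\begin{definition}
A \emph{proof} of $F$ consists of a finite set $\cC$ containing $F$ and a finite derivation of $[\emptyset,\cC]\vdash_T G$ for each $G\in\cC$. It is \emph{ghost-free} if every formula $u'\mid\varphi'\rl Q'$ used by \textsc{Axiom} satisfies $\vars(\varphi')\subseteq\vars(u')$.
\end{definition}

Ghost-freeness is the restriction that the implementation of \cite{SSM} imposes in order to find $\alpha$. The only semantic questions that the rules ask concern the validity or satisfiability of constraints. Completeness below is relative to an oracle for these questions, in the sense of Cook \cite{Cook}.

\subsection{What a Proof Says about States}

Fix a proof with set $\cC$ and derivations of height at most $d$, a leaf having height one. Let $K$ be the set of instances of the formulas used by \textsc{Axiom}. For a set $Z$ of states put $W_0(Z)=Z$, and let $s\in W_{k+1}(Z)$ iff one of the following holds:
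\begin{enumerate}
\item[(a)] $s\in W_k(Z)$;
\item[(b)] $s$ is not final and all its successors lie in $W_k(Z)$;
\item[(c)] $(s,Z')\in K$ for some $Z'\subseteq W_k(Z)$.
\end{enumerate}

\begin{lemma}\label{lem:ground}
For every instance $(s,Z)$ of a formula of $\cC$, either $s\in Z$, or $s$ is not final and all its successors lie in $W_d(Z)$.
\end{lemma}
\begin{proof}
We show by induction on $h$ that $s\in W_h(Z)$ for every instance $(s,Z)$ of the conclusion of a subderivation of height $h$. Let the instance come from $\eta$.

Suppose the last rule is \textsc{Step}. If $\eta$ falsifies $\varphi'$, it satisfies some $\psi_i\beta$ with $u=_\Omega v_i\beta$, so $s\in Z$. Otherwise $s$ is not final, by the first side condition. Let $s\to s'$ by a rule and a valuation $\rho$ of its variables. By (R1), $\eta\cup\rho$ gives a ground unifier of $u=l$. It therefore factors as one of the unifiers $\gamma$ followed by a valuation $\eta'$. This valuation satisfies $(\varphi'\wedge\kappa)\gamma$, so the corresponding premise is present. Since parameters are preserved, its instance under $\eta'$ is $(s',Z)$. Hence $s'\in W_{h-1}(Z)$, and (b) applies.

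Suppose the last rule is \textsc{Axiom}. Extend $\eta$ arbitrarily to the variables in the range of $\alpha$. Then $x\mapsto(x\alpha)\eta$ gives an instance $(s,Z')$ of $L$. Each $s'\in Z'$ is witnessed by an index $j$ and values for the existential variables of $L$. Adding these values to $\eta$ gives the instance $(s',Z)$ of the $j$th premise. Hence $Z'\subseteq W_{h-1}(Z)$, and (c) applies.

Finally, a sequent $[\emptyset,\cC]\vdash_T G$ can only be concluded by \textsc{Step}. The analysis of that case gives the statement. \qed
\end{proof}

For $\EE=\DD$, the first assertion of the next theorem is \cite[Thm.~2]{SSM}.

\begin{theorem}[Soundness]\label{thm:sound}
All formulas of $\cC$ are valid. Moreover, $(s,Z)$ is valid whenever $s\in W_k(Z)$ for some $k$.
\end{theorem}
\begin{proof}
Call $(s,Z)$ \emph{$n$-valid} if every terminating path from $s$ of length less than $n$ meets $Z$. Every pair is $0$-valid. Assume that all instances of formulas of $\cC$ are $n$-valid. Then $s\in W_k(Z)$ implies that $(s,Z)$ is $n$-valid, by induction on $k$. Indeed, in case (b) the path has positive length and we pass to its tail. In case (c) it meets $Z'$ and we pass to the suffix starting there. Lemma \ref{lem:ground} now shows that all instances of formulas of $\cC$ are $(n+1)$-valid. Both assertions follow by induction on $n$. \qed
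\end{proof}

\section{Pattern Predicates for Bounded Paths}\label{sec:pred}

We now define $\Ds$. It has a new sort $\mi{Code}$ with constructors
\[
\mi{nil}:\ \to\mi{Code},\qquad \mi{up}:\mi{Code}\to\mi{Code},\qquad
\_::\_\;:\tau\ \mi{Code}\to\mi{Code},
\]
the last one for every sort $\tau$, including $\mi{Code}$. We write $[t_1,\dots,t_m]$ for $t_1::\dots::t_m::\mi{nil}$. There are two new predicates, $\mi{in}(c,s)$ and $\mi{until}(c,c',w,s)$, where $s$ has sort $\mi{State}$ and the other arguments have sort $\mi{Code}$. Elements of $\mi{Code}$ serve both as bounds on paths and as names for sets of states.

\medskip\noindent{\bf Bounds}.
The \emph{size} $|e|$ of an element $e$ of $\DD$ is the least number of symbols in a ground constructor term with value $e$. For $w$ of sort $\mi{Code}$, let $\|w\|$ be the largest size of an entry of $w$ of an old sort, or $0$ if there is none. In particular, $\|[s]\|=|s|$.

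If $\to$ is decidable, call a path \emph{$n$-bounded} when all its states have size at most $n$. If $\to$ is undecidable, require in addition that each transition be obtained by assigning elements of size at most $n$ to the variables of a rule. In both cases, the $n$-bounded paths are the paths of a finite graph computable from $n$, and this graph grows with $n$.

\medskip\noindent{\bf Names}.
Consider pairs $(Q,\bar y)$, where $\bar y$ is a list of distinct variables and $Q=\bigvee_i v_i\mid\psi_i$ is written in the enriched signature, with $\vars(\psi_i)\subseteq\vars(v_i)\cup\bar y$. Fix an effective injective numbering of these pairs, with decidable range, in which the number $N$ of $(Q,\bar y)$ exceeds the number of symbols of $Q$. Define the constructor term
\[
\code{Q}_{\bar y}=\mi{up}^N([\bar y]).
\]
Its variables are exactly $\bar y$. If $c$ is its value under a valuation $\eta$ of $\bar y$, then $c$ determines $Q$, $\bar y$ and $\eta$, and we put $S_c=\sem{Q}_\eta$. For all other $c$ put $S_c=\emptyset$.

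\begin{definition}\label{def:sharp}
In $\Ds$, $\mi{in}(c,s)$ holds iff $s\in S_c$. The predicate $\mi{until}(c,c',w,s)$ holds iff there is a $\|w\|$-bounded path $s=s_0\to\dots\to s_k$ with $s_k\in S_{c'}$ and $s_i\in S_c$ for all $i<k$.
\end{definition}

Since $Q$ may contain the new predicates, this definition is recursive.

\begin{lemma}
Definition \ref{def:sharp} is well founded, and $\Ds$ is a computable enrichment.
\end{lemma}
\begin{proof}
Give rank $0$ to $\mi{nil}$ and to elements of old sorts. Put $\mi{rk}(\mi{up}(c))=\mi{rk}(c)+1$ and $\mi{rk}(e::c)=\max(\mi{rk}(e),\mi{rk}(c))$. We define and decide $s\in S_c$ by recursion on $\mi{rk}(c)$.

Let $c$ be the value of $\code{Q}_{\bar y}$ under $\eta$, and let $m$ be the rank of $[\bar y]\eta$, so that $\mi{rk}(c)=N+m$. By Lemma \ref{lem:match}, it suffices to evaluate the constraints $\psi_i$ under finitely many computable extensions of $\eta$. State terms have no variables of sort $\mi{Code}$, so all such variables of $Q$ belong to $\bar y$. Also, $Q$ has fewer than $N$ occurrences of $\mi{up}$. Thus every term of sort $\mi{Code}$ in $Q$ takes a value of rank less than $N+m$. The $\mi{in}$-atoms are therefore decided by recursive calls, and the $\mi{until}$-atoms by recursive calls and a search in a finite graph. Equations are decided by (R1) and the freeness of the new constructors. \qed
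\end{proof}

Reserve a variable $z$ of sort $\mi{State}$, and write $\psi(t)$ for $\psi\{z\mapsto t\}$. For constraints $\chi$ and $\delta$ we use the abbreviations
\[
(\chi\Un{w}\delta)(t)\;=\;\mi{until}(\code{z\mid\chi},\code{z\mid\delta},w,t),
\qquad
\mi{fin}(t)\;=\;\mi{in}(\code{T},t).
\]
In the first two names, $\bar y$ lists the variables of the constraint other than $z$. In $\code T$ it is empty. Both abbreviations are \emph{atomic} constraints. The first says that some $\|w\|$-bounded path from $t$ stays in $\chi$ until it reaches $\delta$. The second says that $t$ is final.

\begin{definition}
A formula is \emph{flat} if it has the form $u\mid\varphi\rl z\mid\psi$, with $z$ existential and $\vars(u)\subseteq\vars(\varphi)$. The \emph{flat form} of a formula $F=(u\mid\varphi\rl Q)$ with parameters $\bar y$, renamed so that $z$ is not universal, is
\[
F^\flat\;=\;u\mid\varphi\wedge u=u\;\rl\;z\mid\mi{in}(\code{Q}_{\bar y},z).
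\]
\end{definition}

By Definition \ref{def:sharp}, $F$ and $F^\flat$ are equivalent and have the same parameters. The conjunct $u=u$ keeps the parameters in the goal when a rewrite rule erases them from the state.

\subsection{An Equational Presentation}\label{sec:equations}

The inference rules use an enrichment only through the validity of constraints, so its predicates can be regarded as built in. They can also be specified by equations, using hidden functions in the manner of Bergstra and Tucker \cite{BT}. Later proofs do not depend on this subsection.

Call $B$ \emph{standard} if it consists of associativity, commutativity and two-sided identity axioms, and each sort has at most one operator with an identity, this operator being associative and its identity a single constant. Free constructors, lists and multisets are all covered.

\begin{proposition}\label{prop:equations}
Let $\EE$ be a computable enrichment. There is a finite extension $(\Sigma',E'\cup B)$ of $(\Sigma,E\cup B)$ whose initial algebra consists of the sorts and operations of $\EE$, a new sort $\mi{Num}$ of numerals, and operations into $\mi{Num}$. Each predicate $p(\bar x)$ of $\EE$ is defined in it by an equation $p'(\bar x)=0$. If $B$ is standard, $E'$ can be chosen convergent modulo $B$ and sufficiently complete.
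\end{proposition}
\begin{proof}
Let $\mi{Num}$ have free constructors $0$ and $S$. For a total computable numerical function $f$, there is a primitive recursive $g$ such that $g(n,\bar x)$ is $f(\bar x)+1$ if a fixed program for $f$ halts on $\bar x$ within $n$ steps, and is $0$ otherwise. Specify $f$ by the recursion equations for $g$ and
\[
f(\bar x)=h(0,0,\bar x),\quad
h(0,n,\bar x)=h(g(Sn,\bar x),Sn,\bar x),\quad
h(Sk,n,\bar x)=k.
\]

For each sort of $\EE$, take as \emph{covering terms} the terms $f(\bar x)$ with $f$ a constructor. We make one exception when $B$ is standard. On a sort with an operator $\cdot$ having an identity $e$, take instead $e$ and the terms $f(\bar x)\cdot y$, with $f$ a constructor other than $\cdot$ and $e$. (Both $\cdot$ and $e$ are constructors, since sufficient completeness in \cite{SSM} makes ground constructor terms closed under $B$-equality.) The \emph{weight} of a term is its number of symbols, not counting these exceptional operators and identities. Every ground constructor term is $B$-equal to an instance of a covering term whose variables receive constructor terms of smaller weight. Standard axioms preserve weight.

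Let $\nu(e)$ be the least G\"odel number of a ground constructor term with value $e$. On each sort, $\nu$ is a computable injection with decidable range. For each covering term $q(x_1,\dots,x_m)$ choose a total computable $\hat q$ that represents $q$ on these numbers. For each predicate $p$ choose a total computable $\hat p$ that vanishes exactly on the numbers of the tuples satisfying $p$. Let $P$ be the orthogonal system that specifies these functions as above. Add to $E$ the equations $P$ and
\begin{align*}
\mi{gr}(q)&=0 &&\mi{if}\ \textstyle\bigwedge_i\mi{gr}(x_i)=0,\\
\mi{num}(q)&=\hat q(\mi{num}(x_1),\dots,\mi{num}(x_m)) &&\mi{if}\ \textstyle\bigwedge_i\mi{gr}(x_i)=0,\\
p'(x_1,\dots,x_n)&=\hat p(\mi{num}(x_1),\dots,\mi{num}(x_n)).
\end{align*}
All equations hold in the intended algebra, where $\mi{gr}$ is constantly $0$ and $\mi{num}$ is $\nu$. By induction on weight, $\mi{gr}(t)$ and $\mi{num}(t)$ are provably equal to numerals for ground constructor terms $t$. Hence every ground term is provably equal to a constructor term. Constructor terms with the same value are provably equal, so the intended algebra is initial.

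Now let $B$ be standard. The same induction shows that ground terms rewrite to constructor terms. Strict coherence is retained, because the new left-hand sides have sort $\mi{Num}$, which is not an argument sort of any symbol in $B$.

\emph{Operational termination.} Sorts are non-empty and computations are stable under substitution, so it suffices to treat ground terms. Terms of sorts other than $\mi{Num}$ are rewritten only by $E$. On such terms, put $t\succ t'$ if $t$ rewrites to $t'$ modulo $B$, or if $t=_Bq\theta$ and $t'=x_i\theta$ for a covering term $q$. Steps of the second kind decrease weight and pass to a subterm modulo $B$. An infinite $\succ$-chain would thus contain infinitely many rewrite steps, and these would lift to an infinite $E$-rewrite sequence modulo $B$. So $\succ$ is well founded, and every $\mi{gr}(t)$ terminates by $\succ$-induction.

A symbol of $P$ applied to terminating ground arguments terminates. To see this, note that rewriting preserves values, and use induction on the order of definition, then on the value of the recursion argument, then on rewriting of the arguments. For $h(k,n,\bar x)$ the second measure is $0$ if $k>0$, and otherwise $\max(1,n_0-n)$, where $n_0$ is the halting time on $\bar x$. Now $\mi{num}(t)$ terminates by $\succ$-induction, and termination of all terms follows.

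\emph{Confluence.} By induction on rewrite proofs, if $\mi{gr}(t)$ rewrites to $0$, then the $E$-normal form $t!$ is ground. Hence the equations for $\mi{gr}$ and $\mi{num}$ apply only to arguments with ground normal forms. Given a term of sort $\mi{Num}$, first unfold every $p'$. Replace each $\mi{gr}(t)$ or $\mi{num}(t)$ by its numeral if $t!$ is ground, and otherwise by $\mi{gr}(t!)$ or $\mi{num}(t!)$. Finally normalize with $P$, treating the latter terms, modulo $B$, as variables. The given term rewrites to this result. A rewrite step leaves the result unchanged modulo $B$, since $E$ is confluent modulo $B$, $P$ is confluent, and all equations hold in the intended algebra. This proves confluence modulo $B$. \qed
\end{proof}

The new constructors are free, and terms of old sorts are unchanged. For standard $B$, the theory $(\Sigma',E'\cup B,R)$ thus lies again in the class of \cite{SSM}, and every proof over $\Ds$ is a proof in the system of \cite{SSM} for that theory.

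\section{Completeness of the Inference System}\label{sec:complete}

In this section we work over $\Ds$. All our derivations take one step, apply one or two lemmas, and close by subsumption. The next lemma checks the syntactic side conditions for such derivations.

\begin{lemma}\label{lem:scheme}
Let $\cC$ be a finite set of flat formulas, and let $F=(u\mid\varphi\rl z\mid\psi)$ belong to $\cC$. Then $[\emptyset,\cC]\vdash_T F$ has a derivation of height at most $k+2$ if the following conditions hold.
\begin{enumerate}
\item[(i)] The constraint $\varphi\wedge\neg\psi(u)\Rightarrow\neg\mi{fin}(u)$ is valid.
\item[(ii)] For each rule $l\to r\IF\kappa$, put $z_0=r$ and take fresh state variables $z_1,\dots,z_k$. For $1\le i\le k$ there are a formula $L_i=(x\mid\varphi_i\rl z\mid\psi_i)$ in $\cC$, with $x$ a variable, and a constructor substitution $\alpha_i$ for its universal variables, such that $x\alpha_i=z_{i-1}$ and $\alpha_i$ introduces none of $z,z_i,\dots,z_k$. Moreover, with
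\[
\theta_0=\varphi\wedge\neg\psi(u)\wedge\kappa\wedge u=l,\qquad
\theta_i=\theta_{i-1}\wedge\psi_i(z_i)\alpha_i,
\]
the constraints $\theta_{i-1}\Rightarrow\varphi_i\alpha_i$ and $\theta_k\Rightarrow\psi(z_k)$ are valid.
\end{enumerate}
The derivation applies \textsc{Axiom} only to the formulas $L_i$.
\end{lemma}
\begin{proof}
Apply \textsc{Step}. The single match $z\mapsto u$ is a complete set, so $\varphi'=\varphi\wedge\neg\psi(u)$, and (i) is the first side condition. Let $\theta'_i$ be $\theta_i$ without the conjunct $u=l$. Each premise has the form $z_0\gamma\mid\theta'_0\gamma\rl z\mid\psi\gamma$, where $\gamma$ unifies $u=l$. In particular, $\theta'_i\gamma$ is equivalent to $\theta_i\gamma$.

For $i=1,\dots,k$, apply \textsc{Axiom} with the substitution $\alpha_i\gamma$ to a fresh copy of $L_i$ whose existential variable is $z_i$. The required implication is an instance of one in (ii), and the new goal is $z_i\mid\theta'_i\gamma\rl z\mid\psi\gamma$. Apply \textsc{Step} to the last goal. Its residual constraint $(\theta'_k\wedge\neg\psi(z_k))\gamma$ is unsatisfiable by (ii), so there are no premises and the side conditions hold.

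It remains to check preservation of parameters. Every parameter $y$ of $F$ occurs in $\varphi$, and $\varphi\gamma$ is a conjunct of every precondition on the branch. So the parameters of each goal on the branch are exactly the variables of the terms $y\gamma$, as both rules require. \qed
\end{proof}

Note that $\theta_0$ implies that $u\to r$ is a transition. Note also that (i) holds for every valid flat formula, by considering paths of length zero. When verifying (ii), we fix a valuation and identify terms with their values.

\begin{theorem}[Soundness and Relative Completeness]\label{thm:complete}
Let $\R$ be as in Section \ref{sec:prelim}. For every $T$ and every formula $F$ over $\Ds$,
\[
\R\models^\forall_T F\quad\Longleftrightarrow\quad F^\flat\text{ has a proof over }\Ds.
\]
Every valid flat formula has a proof with one auxiliary lemma, computable from the formula, and derivations of height at most three.
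\end{theorem}
\begin{proof}
By Theorem \ref{thm:sound} and the equivalence of $F$ and $F^\flat$, it suffices to prove the last sentence. Let $F=(u\mid\varphi\rl z\mid\psi)$ be flat and valid. With fresh variables $x$ and $w$, put
\[
L\;=\;x\mid\varphi\wedge\bigl(\neg\psi\Un{w}(z=x)\bigr)(u)\;\rl\;z\mid\psi .
\]
This formula is flat. We apply Lemma \ref{lem:scheme} to both members of $\cC=\{F,L\}$, with $k=1$ and $L_1=L$. The substitution $\alpha_1$ will fix the universal variables of $F$. Then $\psi(z_1)$ is a conjunct of $\theta_1$, so only (i) and the implication from $\theta_0$ need checking. Let $y_1,\dots,y_m$ be the variables of the rule under consideration.

For $F$, condition (i) holds by validity. Take
\[
\alpha_1=\{x\mapsto r,\ w\mapsto[u,r,y_1,\dots,y_m]\}.
\]
Under $\theta_0$, the path $u\to r$ is $\|w\alpha_1\|$-bounded and its first state falsifies $\psi$. So the precondition of $L$ holds under $\alpha_1$.

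For $L$, suppose that its precondition and $\neg\psi(x)$ hold. Then $\varphi$ holds, and there is a $\|w\|$-bounded path from $u$ to $x$ on which $\psi$ is false throughout. Since $F$ is valid, $x$ is not final. This is (i). For (ii) take
\[
\alpha_1=\{x\mapsto r,\ w\mapsto r::y_1::\dots::y_m::w\}.
\]
Under $\theta_0$, we can extend that path by $x\to r$. The extended path is $\|w\alpha_1\|$-bounded, and $\psi$ is false at all its states before the last. So the precondition of $L$ again holds under $\alpha_1$. \qed
\end{proof}

\subsection{Proofs without Ghost Variables}

The lemma just used remembers the past in its ghosts. We now replace it by lemmas that speak only about the future of the current state. Consider four hypotheses on $\R$, $T$ and $F$:
\begin{description}
\item[(Dec)] The one-step relation $\to$ is decidable.
\item[(Uniq)] Every state reaches at most one final state.
\item[(Unpar)] $F$ has no parameters.
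\item[(Hoare)] The target of every instance of $F$ consists of final states.
\end{description}
Deterministic theories, and more generally confluent ones, satisfy (Uniq). Formulas satisfying (Hoare) express Hoare triples and may have parameters. The last two hypotheses pass from $F$ to $F^\flat$.

\begin{theorem}[Ghost-Free Completeness]\label{thm:ghostfree}
Assume {\rm(Dec)}, and let $F$ be a valid flat formula over $\Ds$.
\begin{enumerate}
\item Under {\rm(Unpar)}, $F$ has a ghost-free proof with one auxiliary lemma and derivations of height at most three.
\item Under {\rm(Uniq)} and {\rm(Hoare)}, $F$ has a ghost-free proof with two auxiliary lemmas, independent of $F$, and derivations of height at most four.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F=(u\mid\varphi\rl z\mid\psi)$. By (Dec), a path is $n$-bounded exactly when all its states have size at most $n$. We use Lemma \ref{lem:scheme} with $\alpha_i=\{x\mapsto z_{i-1}\}$ throughout. Condition (i) holds for $F$ by validity.

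\emph{Part 1.} The constraint $\psi$ has no variable other than $z$, so it defines a fixed set $Z$ of states. Call a path \emph{bad} if it is terminating and avoids $Z$. The atom
\[
\mi{bad}(x,y)\;=\;\bigl(\neg\psi\Un{[y]}(\neg\psi\wedge\mi{fin}(z))\bigr)(x)
\]
has only the variables $x$ and $y$. It says that there is a $|y|$-bounded bad path from $x$. Put
\[
L\;=\;x\mid x=x\;\rl\;z\mid\psi\vee\mi{bad}(x,z).
\]
This formula is flat and has no ghosts. Take $\cC=\{F,L\}$, $k=1$ and $L_1=L$.

We first derive $L$. If $x$ is final and $x\notin Z$, the path of length zero witnesses $\mi{bad}(x,x)$. This gives (i). For (ii), the constraint $\theta_1$ implies
\[
x\notin Z,\qquad\neg\mi{bad}(x,x),\qquad x\to r,\qquad z_1\in Z\ \vee\ \mi{bad}(r,z_1).
\]
We must show that $z_1\in Z$ or $\mi{bad}(x,z_1)$. Suppose $z_1\notin Z$. Then there is a $|z_1|$-bounded bad path from $r$. Prefixing $x$ gives a bad path from $x$ that is bounded by $\max(|x|,|z_1|)$. Since $\mi{bad}(x,x)$ fails, this maximum is not $|x|$. It is therefore $|z_1|$, and $\mi{bad}(x,z_1)$ holds.

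For $F$, the constraint $\theta_1$ implies $\varphi$, $u\notin Z$, $u\to r$, and $z_1\in Z\vee\mi{bad}(r,z_1)$. The second alternative would give a bad path from $u$, contrary to the validity of $F$. Hence $\psi(z_1)$ holds.

\emph{Part 2.} Define the constraints
\begin{align*}
\mi{reach}(x,y,m)&=\bigl(\top\Un{[m]}(z=y)\bigr)(x),\\
\mi{top}(x)&=\bigl(\top\Un{[x]}\mi{fin}(z)\bigr)(x),\\
\mi{peak}(x,y)&=\mi{reach}(x,y,y)\wedge\mi{top}(y),\\
\mi{last}(x,y)&=\mi{reach}(x,y,x)\wedge\mi{fin}(y).
\end{align*}
Thus $\mi{peak}(x,y)$ says that $y$ is a largest state of some terminating path from $x$, and $\mi{peak}(x,x)$ is equivalent to $\mi{top}(x)$. Take $\cC=\{F,L_1,L_2\}$, where
\[
L_1\;=\;x\mid x=x\rl z\mid\mi{peak}(x,z),\qquad
L_2\;=\;x\mid\mi{top}(x)\rl z\mid\mi{last}(x,z).
\]
Both lemmas are flat and have no ghosts. A final state $x$ satisfies $\mi{peak}(x,x)$ and $\mi{last}(x,x)$, which gives (i) for both.

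To derive $L_1$, apply $L_1$ once. The constraint $\theta_1$ gives $\neg\mi{top}(x)$, a transition $x\to r$, and a $|z_1|$-bounded terminating path from $r$ through $z_1$. If $|x|\ge|z_1|$, prefixing $x$ would witness $\mi{top}(x)$. So $|x|<|z_1|$, and the prefixed path witnesses $\mi{peak}(x,z_1)$.

To derive $L_2$ and $F$, apply $L_1$ and then $L_2$. The second application is allowed because $\mi{peak}(r,z_1)$ implies $\mi{top}(z_1)$. In both cases, $\theta_2$ implies that $r\to^*z_1\to^*z_2$ and that $z_2$ is final.

For $L_2$ we also have $x\to r$ and $\mi{top}(x)$. So an $|x|$-bounded path leads from $x$ to a final state. By (Uniq) that state is $z_2$, and $\mi{last}(x,z_2)$ holds.

For $F$ we also have $\varphi$ and $u\to r$. The terminating path from $u$ to $z_2$ meets the target, since $F$ is valid. By (Hoare), states of the target have no successors. So the path meets the target at $z_2$, and $\psi(z_2)$ holds. \qed
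\end{proof}

\noindent{\bf The Running Example Revisited}.
Let $\mi{err}$ be the only final state. Safety is expressed by the flat, unparameterized formula $\mi{start}(k)\mid k=k\rl z\mid\bot$. By Part 1 it has a ghost-free proof over computable predicates, although no decidable inductive invariant exists. The lemma does not have to decide whether a state can reach $\mi{err}$. It says that any execution which does reach $\mi{err}$ passes through a state large enough to verify that fact.

More generally, \cite[Thm.~1]{SSM} expresses unparameterized invariants of $\R$ as unparameterized reachability formulas of a theory $\R_{\mi{stop}}$, obtained by allowing every state to stop. That transformation preserves (Dec). Part 1 therefore also applies to the flat forms of these formulas, including when $\R$ never terminates.

\section{The Limits of Completeness}\label{sec:limits}

We first show that both adjustments made in Theorem \ref{thm:complete} are needed.

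\begin{proposition}\label{prop:needed}
There are theories with $E=B=\emptyset$ that have, respectively:
\begin{enumerate}
\item a valid formula with no proof over any enrichment;
\item a valid, flat, unparameterized formula with no proof over $\DD$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take states $\st{n}$ for natural numbers $n$, no rules, and all states final. The formula
\[
\st{x}\mid\top\;\rl\;(\st{0}\mid\top)\vee(\st{\mathsf{s}(y)}\mid\top)
\]
is valid. Its derivation must end with \textsc{Step}. Since $\st x$ is an instance of neither disjunct, $\varphi'$ is $\top$, and the first side condition fails.

(2) Represent a two-counter machine with an undecidable halting problem \cite{Minsky} by unconditional rules on states $q_i(m,n)$, and let the halting states be final. For ground $t$, the formula $t\mid\top\rl z\mid\bot$ is valid iff the machine does not halt from $t$. The valid formulas of this form are thus not recursively enumerable. The provable ones are, because QF satisfiability in a free term algebra is decidable \cite{CL89}. By soundness, some valid one has no proof. \qed
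\end{proof}

The second argument also shows that no enrichment with decidable QF validity makes the logic complete for that theory.

Let $H$ be a subset of the four hypotheses (Dec), (Uniq), (Unpar) and (Hoare). Say that $H$ \emph{suffices} if, whenever $\R$, $T$ and a valid formula $F$ over $\DD$ satisfy $H$, some formula equivalent to $F$ has a ghost-free proof over some computable enrichment. Here the enrichment may even depend on $F$.

\begin{theorem}\label{thm:limits}
A set $H$ suffices if and only if it contains {\rm(Dec)} and {\rm(Unpar)}, or contains {\rm(Dec)}, {\rm(Uniq)} and {\rm(Hoare)}.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:ghostfree}. Every other set $H$ is contained in one of the three sets treated below. For each of them we give a theory with free constructors and a valid formula $F$, and suppose that an equivalent formula has a ghost-free proof over a computable enrichment.

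Let $d$ and $W_k$ be as in Lemma \ref{lem:ground}, and let $\ell$ be the number of formulas used by \textsc{Axiom}. Such a formula $L$ has no ghosts, and constructors are free. So for each state $s$ it has at most one instance with first component $s$. We write $L(s)$ for the target of that instance, if it exists. By Lemma \ref{lem:match}, we can decide whether $L(s)$ is defined and whether $s'\in L(s)$. By Theorem \ref{thm:sound}, every pair $(s,L(s))$ is valid, and a final state belongs to $W_k(Z)$ only if it belongs to $Z$.

\smallskip\noindent\emph{Case 1: {\rm(Dec)} and {\rm(Uniq)}.}
Take the rules
\[
\mi{start}(m,y)\to\st{m},\qquad\st{\mathsf{s}(m)}\to\st{m},
\]
with $\st0$ the only final state. Let $F$ be $\mi{start}(m,y)\mid y\le m\rl\st{y}\mid\top$, where $\le$ is expressed using truncated subtraction. This formula is valid. Put
\[
N_k(m)=\{y : \st m\in W_k(\{\st y\})\}.
\]
Lemma \ref{lem:ground} gives $\{0,\dots,m\}\subseteq N_d(m)$.

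There is a terminating path from $\st m$, so each defined set $L(\st m)$ contains some state $\st{m_L}$. Choose one, independently of $y$. Clauses (a)--(c) give
\[
N_{k+1}(m)\subseteq N_k(m)\cup N_k(m-1)\cup\textstyle\bigcup_L N_k(m_L),
\]
where the second set is omitted if $m=0$. Since $N_0(m)=\{m\}$, each $N_k(m)$ has at most $(\ell+2)^k$ elements. Thus $m+1\le(\ell+2)^d$ for all $m$, which is absurd. This case does not use computability of the enrichment.

\smallskip\noindent\emph{Case 2: {\rm(Dec)} and {\rm(Hoare)}.}
With $a$ and $b$ as in the running example, take
\[
\mi{start}(y)\to\st0,\qquad\st n\to\st{\mathsf{s}(n)},\qquad\st n\to\mi{out}(x)\IF x=a(n).
\]
The final states are the states $\mi{out}(x)$. Let $F$ be $\mi{start}(y)\mid\top\rl\mi{out}(x)\mid x\ne b(y)$. It is valid because the ranges of $a$ and $b$ are disjoint. Write $Z_y$ for its target at $\mi{start}(y)$.

We claim that for all $k$ and $n$ there is a decidable set $D_{k,n}$, containing the range of $a$, such that for every $y$,
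\[
\st n\in W_k(Z_y)\ \Longrightarrow\ b(y)\notin D_{k,n}.
\]
No uniformity in $k$ or $n$ is needed. For $k=0$ take $\mathbb{N}$. Let $D_{k+1,n}$ be the intersection of $D_{k,n}$, $D_{k,n+1}$, and a set $D^L$ for each $L$ defined at $\st n$. The first two sets handle clauses (a) and (b). For clause (c), we need $D^L$ to be decidable, to contain the range of $a$, and to omit $b(y)$ whenever $L(\st n)\subseteq W_k(Z_y)$.

If $L(\st n)$ contains some state $\st{n'}$, take $D^L=D_{k,n'}$. Otherwise take the decidable set
\[
D^L=\{x : \mi{out}(x)\in L(\st n)\}\cup\{a(j): j<n\}.
\]
For $j\ge n$, the path $\st n\to^*\st j\to\mi{out}(a(j))$ must meet $L(\st n)$, and can do so only at its last state. So $D^L$ contains the range of $a$. The final state $\mi{out}(b(y))$ is not in $Z_y$, hence not in $W_k(Z_y)$. Therefore $L(\st n)\subseteq W_k(Z_y)$ implies $b(y)\notin D^L$. This proves the claim.

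By Lemma \ref{lem:ground}, $\st0\in W_d(Z_y)$ for all $y$. So $D_{d,0}$ separates the ranges of $a$ and $b$, a contradiction.

\smallskip\noindent\emph{Case 3: {\rm(Uniq)}, {\rm(Unpar)} and {\rm(Hoare)}.}
Take
\[
\mi{init}\to\st x\IF x=a(j),\qquad\st x\to\st x,\qquad\st x\to\mi{err}\IF x=b(j),
\]
with $\mi{err}$ the only final state. The formula $F=(\mi{init}\mid\top\rl\bot)$ is valid. Let $D$ be the set of numbers $n$ such that, for some $L$, the set $L(\st n)$ is defined and contains neither $\st n$ nor $\mi{err}$. This set is decidable.

If $n$ is in the range of $b$, the path $\st n\to\mi{err}$ meets every defined $L(\st n)$, so $n\notin D$. If $n$ is in the range of $a$, then $\st n\in W_d(\emptyset)$ by Lemma \ref{lem:ground}. Choose $k$ with $\st n\in W_{k+1}(\emptyset)\setminus W_k(\emptyset)$. Clause (a) does not apply, and neither does (b), since $\st n$ is its own successor. So $L(\st n)\subseteq W_k(\emptyset)$ for some $L$. As $W_k(\emptyset)$ contains neither $\st n$ nor $\mi{err}$, we have $n\in D$. Thus $D$ separates the two ranges, again a contradiction. \qed
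\end{proof}

\section{Related Work and Conclusions}\label{sec:related}

The logic, its two rules and their soundness are due to Skeirik, Stefanescu and Meseguer \cite{SSM}. Their journal version \cite{SSM20} also establishes soundness, and we know of no earlier completeness theorem for either version. Our results, including the negative ones, concern the two-rule, many-sorted system of \cite{SSM}.

The closest completeness results are those for one-path \cite{OPRL} and all-path \cite{APRL} reachability logic. They use quantified assertions that encode paths arithmetically, and an oracle for first-order validity. Theorem \ref{thm:complete} uses QF constraints over computable predicates, so its oracle is a $\Pi^0_1$ set. Ciob\^ac\u{a} and Lucanu \cite{CL18} give a sound and complete coinductive system for logically constrained rewriting, whose proofs may be infinite, together with a circularity rule for obtaining finite representations. Rusu and Nowak \cite{RN} prove the completeness of three systems in which a state predicate is an arbitrary set of states. In our setting proofs are finite, and the difficulty lies in expressing the lemmas by constraints and instantiating them by constructor terms.

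The lemma in Theorem \ref{thm:complete} adapts two classical ideas: the strongest invariant used in completeness proofs since Cook \cite{Cook}, and the use of an auxiliary variable to make assertions decidable. The second is due to Apt, Bergstra and Meertens \cite{ABM}, who showed that recursive assertions are insufficient for Hoare logic without such a variable. Apt \cite{Apt} treats parallel programs. Our running example illustrates their negative phenomenon. The ranks in Section \ref{sec:pred} are the usual stratification of a truth predicate.

The lemmas in Theorem \ref{thm:ghostfree} resemble loop summaries, whose completeness is studied by Ernst \cite{Ernst}. The strongest summary relates a state to the end of its computation, and this relation can be undecidable. The new ingredient here is to stop at a largest state, which keeps the assertions decidable and needs no auxiliary variable.

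In conclusion, the two rules are relatively complete for flat formulas over one computable enrichment of each theory, and Theorem \ref{thm:limits} determines which combinations of our four hypotheses allow lemmas to be instantiated by matching alone. As with other relative completeness theorems, the constraints passed to the oracle can be as hard as the original problem. Finding lemmas whose constraints fall within a given decision procedure remains a separate task.

\end{document}
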